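# The Price of Local Label Differential Privacy for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local label differential privacy (DP), features are public and each label is randomized by its owner. The vector approximation method of Zhao et al. releases a random binary vector with one entry for each of the $K$ classes. Its risk bound depends on an estimation error that has been controlled only for local averaging under smoothness assumptions, where it grows as $\sqrt{\ln K}$. In this paper, we determine the minimax excess risk of every hypothesis class, for every $K$, sample size $N$ and privacy level $\epsilon$. Up to universal constants, it is the non-private minimax risk plus

$$1\wedge\frac{D/N}{\ln\big(1+\sqrt{\kappa D/N}\big)},\qquad \kappa=\frac{(e^\epsilon-1)^2}{e^\epsilon},$$

where $D$ is the exponential dimension of the class. One round of random vectors attains this rate, and no fully interactive protocol improves on it. We also give a margin bound for vector approximation that contains no unknown estimation error.

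## 1 Introduction

Label DP is intended for learning problems in which only the labels are sensitive. In its local version, randomized response loses accuracy quickly as $K$ grows. Zhao et al. [1] therefore proposed to release a noisy one-hot vector and fit a model to it. Their main theorem bounds the excess over the Bayes risk by

$$R-R^*\le \mathbb E\big[2\Delta_\epsilon(X)\,\mathbf 1\big(\eta^*(X)-\eta_s(X)\le 2\Delta_\epsilon(X)\big)\big].\tag{1}$$

Here $\eta^*$ and $\eta_s$ are the two largest conditional class probabilities, and $\Delta_\epsilon$ is the largest error of the fitted model in estimating the $K$ conditional probabilities.

However, (1) is informative only when $\Delta_\epsilon$ is small. This is proved in [1] for nearest neighbors with Lipschitz conditional probabilities, and argued informally for neural networks. The bound does not say what privacy costs for a given family of classifiers, when a dependence on $K$ is necessary, or whether an interactive protocol could do better.

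In this paper, we answer these questions for all hypothesis classes. The answer depends on the largest $D$ such that the class has at least $2^D$ labelings of some sequence of $D$ points. This *exponential dimension* was introduced in [4] as a proof device for non-private learning. We show that it determines the price of local label DP.

Our contributions are the following.

- We prove a lower bound for each individual class. It holds for fully interactive protocols, even if the feature distribution is known and the class contains the Bayes classifier.
- We match the lower bound for every $\epsilon>0$ with a non-interactive vector mechanism. No logarithmic factor is lost, and nothing is assumed about the distribution.
- We prove a counterpart of (1) in which $\Delta_\epsilon$ is replaced by a free parameter and an explicit term in $D$. It also applies to the original mechanism of [1].

## 2 Related Work

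**Central label DP.** With a trusted curator, the VC dimension characterizes label-private binary classification [5]. We do not assume a trusted curator.

**Local label DP.** Ghazi et al. [6] use several training stages to narrow the set of candidate labels. Three other lines of work are closest to ours.

*1) Smooth conditional probabilities [2].* Under Hölder, margin and density assumptions, the upper bound in [2] is a negative power of $N(\epsilon^2\wedge1)/\ln K$. The lower bound is the same power of $N(\epsilon^2\wedge 1)$. These bounds concern one nonparametric model, leave a gap in $K$, and do not change once $\epsilon$ exceeds $1$.

*2) Convex losses [3].* For stochastic convex optimization, Chua et al. obtain tight worst-case rates, which grow as $\sqrt K$. These do not describe the $0$–$1$ risk of a given class.

*3) Frequency estimation [7, 8].* Without features, the $\ell_\infty$ error is of order $\sqrt{\ln K/(N\epsilon^2)}$ for small $\epsilon$ [7]. For large $\epsilon$, it is $\sqrt{\ln K/(Ne^\epsilon)}+\ln K/(N\epsilon)$ up to a logarithmic factor [8]. This setting corresponds to the class of constant classifiers. The mechanism that we use is the optimized unary encoding of [9].

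**Others.** The non-private minimax excess risk is $\sqrt{d/N}+d_{\rm DS}/N$ up to logarithmic factors, where $d$ and $d_{\rm DS}$ are the Natarajan and DS dimensions [10, 11]. We do not use this result, but we borrow several techniques. Learning a list of labels before learning a classifier comes from [4], and the guarantee that we require of the list comes from [10]. Our list is built by a relaxation with random future data, in the sense of [12]. Boosting, random covers and chaining for partial concept classes appear in [13], [14] and [15], respectively. The product structure of interactive transcripts is used in [16, 17].

To our knowledge, the lower bound for every class, the private list learner and the resulting characterization are new.

## 3 Preliminaries

### 3.1 Label DP

There are $N$ independent samples $(X_i,Y_i)$ from a distribution $P$ on $\mathcal X\times[K]$. User $i$ holds $Y_i$, and all features are public from the start.

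**Definition 1.** A *protocol* has finitely many rounds. In each round, the analyst selects a user, who sends a message. The law of the message depends only on the features, the transcript so far, and that user's label. Public coins are part of the transcript. The protocol is *$\epsilon$-local label DP* if, for all fixed features, changing one label changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

A user may be queried many times. The model of [1] is the special case in which each user sends one message through a fixed mechanism.

### 3.2 Classification Risk

Let $R(c)=\mathrm P(c(X)\ne Y)$, and let $R^*$ be the Bayes risk. Fix a class $\mathcal H\subseteq[K]^{\mathcal X}$ with at least two members. We take it countable to avoid questions of measurability. The minimax excess risk is

$$\mathcal E_\epsilon(N)=\inf\sup_P\Big(\mathbb E R(\hat c)-\inf_{h\in\mathcal H}R(h)\Big).$$

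The infimum is over $\epsilon$-local label DP protocols and over classifiers $\hat c$ computed from the features, the transcript and random coins. We do not require $\hat c\in\mathcal H$. The same quantity without privacy is denoted by $\mathcal E_\infty(N)$.

**Definition 2** ([4]). Let $G(n)$ be the maximum, over $x_1,\dots,x_n\in\mathcal X$, of the number of patterns $(h(x_1),\dots,h(x_n))$ with $h\in\mathcal H$. Points may be repeated. The *exponential dimension* is

$$D=\max\{n:G(n)\ge2^n\}.$$

The *Natarajan dimension* $d$ is the largest $n$ for which some such set of patterns contains a product of $n$ two-element sets.

We assume $D<\infty$. Clearly $1\le d\le D$. Since $G$ is nondecreasing and $G(t)<2^t$ for $t>D$,

$$G(t)\le2^{D+t}\qquad(t\ge0).\tag{2}$$

We also use the bound of Haussler and Long [18]. If $V\subseteq[\ell]^s$ has Natarajan dimension at most $d\le s$, then

$$|V|\le(es\ell^2/d)^d.\tag{3}$$

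In particular, $d\le D\lesssim d\ln K$.

**Proposition 1.** We have $\mathcal E_\infty(N)\gtrsim1\wedge\sqrt{d/N}$. For $N\ge3$, we also have $\mathcal E_\infty(\lfloor N/3\rfloor)\lesssim\mathcal E_\infty(N)$.

*Proof.* The first claim is the classical binary lower bound [19, Chapter 14], applied to $d$ shattered points and their pairs of labels.

For the second, let $P'$ have a fixed feature and a uniform label. All classifiers have the same risk under $P'$. Hence excess risks under $0.1P+0.9P'$ are one tenth of those under $P$. Simulating $N$ samples from this mixture takes $\mathrm{Bin}(N,0.1)$ samples from $P$. By Chebyshev's inequality, this exceeds $\lfloor N/3\rfloor\ge N/5$ with probability at most $9/N$. Thus $\mathcal E_\infty(\lfloor N/3\rfloor)\le10\,\mathcal E_\infty(N)+9/N$, and the first claim absorbs the last term. ∎

### 3.3 Notations

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. We write $\wedge$ for minimum, $\vee$ for maximum, and $x_+=x\vee0$. With $\kappa=(e^\epsilon-1)^2/e^\epsilon$, define

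$$\psi=\max\Big\{a\in(0,1]:a\ln(1+\kappa a)\le\frac DN\Big\}\;\asymp\;1\wedge\frac{D/N}{\ln(1+\sqrt{\kappa D/N})}.\tag{4}$$

The second expression holds because the solution of $x\ln(1+x)=u$ is of order $u/\ln(1+\sqrt u)$.

## 4 The Proposed Method

Section 4.1 describes the method, Section 4.2 proves that it is optimal, and Section 4.3 relates it to the training procedure of [1].

### 4.1 Method description

Each user releases $\mathbf Z\in\{0,1\}^K$. Given $Y$, its entries are independent, with

$$\mathrm P(Z(j)=1\mid Y)=q+\theta\,\mathbf 1(Y=j),\qquad q=\frac1{e^\epsilon+1},\quad\theta=\frac12-q.\tag{5}$$

This is an asymmetric version of the mechanism in [1], which has $q=1/(e^{\epsilon/2}+1)$ and $\theta=1-2q$.

**Theorem 1** ([9]). Mechanism (5) is $\epsilon$-local label DP.

*Proof.* Changing the label affects the laws of two entries. The likelihood ratio is at most $\frac{1/2}{q}\cdot\frac{1-q}{1/2}=e^\epsilon$. ∎

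All remaining steps are post-processing. By (5), every classifier $c$ satisfies

$$\mathbb E\,Z(c(X))=q+\theta\,(1-R(c)).\tag{6}$$

For $\epsilon\le1$, the learner outputs

$$\hat h\in\arg\max_{h\in\mathcal H}\sum_{i=1}^NZ_i(h(X_i)).\tag{7}$$

For $\epsilon>1$, it first learns short lists of plausible labels. If $q$ is very small, one list removes almost all false ones from the vectors, and a non-private learner finishes the task. Otherwise, lists at all scales are combined by a penalized version of (7). Both procedures are specified in the proof below.

### 4.2 Analysis

**Theorem 2.** For every $K$, every class $\mathcal H$, every $N\ge1$ and every $\epsilon>0$,

$$\boxed{\;\mathcal E_\epsilon(N)\asymp\mathcal E_\infty(N)+\psi.\;}$$

The upper bound is attained with the non-interactive mechanism (5). For $\epsilon\le1$, it is attained by (7), and $\mathcal E_\epsilon(N)\asymp1\wedge\sqrt{D/(N\epsilon^2)}$.

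The proof uses five lemmas, which are proved in the appendices. The first two give the lower bound.

**Lemma 1** (hard subclass). There are a finitely supported distribution $\mu$ on $\mathcal X$ and a finite nonempty $\mathcal H'\subseteq\mathcal H$ such that, for every classifier $c$, at most a $2^{-D/2}$ fraction of $h\in\mathcal H'$ satisfy $\mu(h\ne c)\le1/200$.

**Lemma 2** (information). Let $X\sim\mu$. Under $P_0$, let $Y$ be uniform. Under $P_h$, let $Y=h(X)$ with probability $a\le1/2$, and let $Y$ be uniform otherwise. For any $\epsilon$-local label DP protocol, the corresponding laws $\Pi_h,\Pi_0$ of the features and transcript satisfy

$$\mathrm{KL}(\Pi_h\|\Pi_0)\le4Na\ln(1+\kappa a).$$

The other three give the upper bound.

**Lemma 3** (private lists). Let $q\le p\le1/3$ and $0<\delta\le1$. From $n$ samples privatized by (5), one can compute a random map $x\mapsto L(x)\subseteq[K]$ with $|L(x)|\le1/(p\delta)$ such that, for every $h\in\mathcal H$ and a fresh sample $(X,Y)$,

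$$\mathrm P\big(Y=h(X)\notin L(X)\big)\lesssim\delta+\frac{D}{n\ln(1+\delta/p)}.$$

The probability includes the randomness of $L$.

**Lemma 4** (covers). Let $V\subseteq([K]\cup\{*\})^m$. Suppose that on each $s$-tuple of coordinates, $V$ has at most $2^{s/8}$ patterns without a $*$. For $0<\delta\le1/2$, there is a random $F\subseteq[K]^m$ with $\ln|F|\lesssim s\ln^2(1/\delta)$ such that

$$\mathbb E\min_{f\in F}\#\{i:v_i\ne*,\ f_i\ne v_i\}\le\delta m\qquad\text{for every }v\in V.$$

The construction commutes in law with permutations of the coordinates. If $V$ is the set of patterns of $\mathcal H$ on $m$ points, one may take $s=100D$.

**Lemma 5** (swapping). Let $\mathcal G$ be a random nonempty subset of $\{-1,0,1\}^{2n}$ with at most $M$ members. Suppose that its law is invariant under exchanging coordinates $i$ and $n+i$, for each $i\le n$. Then, for $0<\lambda\le1$,

$$\mathbb E\max_{g\in\mathcal G}\Big(\sum_{i\le n}(g_i-g_{n+i}-\lambda|g_i|)\Big)_+\le\frac5\lambda\ln(1+M).$$

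*Proof of Theorem 2.*

**Lower bound.** Clearly $\mathcal E_\epsilon\ge\mathcal E_\infty$. Take $\mu$ and $\mathcal H'$ from Lemma 1, draw $h$ uniformly from $\mathcal H'$, and set $a=\psi/50$. Under $P_h$, the classifier $h$ is Bayes optimal and $R(c)-R(h)=a\,\mu(c\ne h)$. By Lemma 2 and (4), $\mathrm{KL}(\Pi_h\|\Pi_0)\le0.08D$.

Consider the event $\mu(\hat c\ne h)\le1/200$. If the data come from $P_0$, then $\hat c$ is independent of $h$, so the event has probability at most $2^{-D/2}$. Suppose that its probability were at least $0.9$ when the data come from $P_h$. Data processing would give

$$0.08D\ge\mathrm{kl}(0.9\,\|\,2^{-D/2}),$$

where $\mathrm{kl}$ is the binary divergence. The right side exceeds $0.1$ for $D=1$, and it is at least $0.45D\ln2-0.326>0.1D$ for $D\ge2$. This is a contradiction. Hence the average excess risk is at least $a/2000=10^{-5}\psi$.

**Upper bound for $\epsilon\le1$.** The binary functions $(x,\mathbf z)\mapsto z(h(x))$ have at most $G(t)$ patterns on $t$ points, so their VC dimension is at most $D$. The expected uniform deviation of their empirical means is therefore $O(\sqrt{D/N})$ [20, Chapter 8]. By (6),

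$$\mathbb ER(\hat h)-\inf_{h\in\mathcal H}R(h)\lesssim\theta^{-1}\sqrt{D/N}.\tag{8}$$

Here $\theta^2\asymp\kappa\asymp\epsilon^2$, and $\ln(1+\kappa a)\asymp\kappa a$ for $a\le1$. Thus $\psi\asymp1\wedge\sqrt{D/(N\epsilon^2)}$, and the claim follows.

**Upper bound for $\epsilon>1$.** Now $q<1/3$, $\theta>1/6$ and $\kappa\le1/q$. Put $\alpha=\psi+\sqrt{d/N}$ and $n=\lfloor N/3\rfloor$. By Proposition 1, we may assume $\alpha\le1/4$, and it suffices to reach excess risk $O(\mathcal E_\infty(n)+\alpha)$. Since $\psi<1$, the constraint in (4) is an equality at $\psi$. Therefore

$$d/n\lesssim\alpha^2,\qquad D/n\lesssim\alpha\ln(1+\alpha/q).\tag{9}$$

Split the data into three blocks of size $n$. Fix a comparator $h\in\mathcal H$, which is used only in the analysis.

***Case A: $q\le\alpha^4$.*** Apply Lemma 3 to the first block with $p=\sqrt q$ and $\delta=\alpha$. Since $\alpha/p\ge q^{-1/4}$, we have $\ln(1+\alpha/q)\le4\ln(1+\alpha/p)$. By (9),

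$$\mathrm P(Y=h(X)\notin L(X))\lesssim\alpha,\qquad q|L(x)|\le\sqrt q/\alpha\le\alpha.$$

Call a sample *decoded* if exactly one $j\in L(X)$ has $Z(j)=1$, and then set $\tilde Y=j$. Otherwise draw $\tilde Y$ uniformly from $[K]$. Given $L$, the pairs $(X_i,\tilde Y_i)$ in the second block are i.i.d. Run on them a non-private learner whose worst-case excess risk is at most $\mathcal E_\infty(n)+\alpha$, and call its output $\hat c$.

Let $A(c)=\mathrm P(\text{decoded},\ \tilde Y=c(X)\mid L)$. Undecoded samples contribute equally to the accuracy of all classifiers, so

$$\mathbb E[A(h)-A(\hat c)]\le\mathcal E_\infty(n)+\alpha.$$

Given $L$, the probability that some $j\in L(X)\setminus\{Y\}$ has $Z(j)=1$ is at most $\alpha$. Also, $Z(Y)$ is a fair coin independent of $(X,Y)$. Hence

$$A(c)\le\tfrac12(1-R(c))+\alpha,\qquad A(h)\ge\tfrac12\mathrm P(Y=h(X)\in L(X)\mid L)-\alpha.$$

Together these give $\mathbb ER(\hat c)-R(h)\le2\mathcal E_\infty(n)+O(\alpha)$.

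***Case B: $q>\alpha^4$.*** Let $\delta_k=2^{-k}$, and choose $J$ with $\alpha\le\delta_J<2\alpha$.

*Step 1: lists at every scale.* For $1\le k\le J$, apply Lemma 3 to the first block with $\delta_k$ and $p_k=q\vee\delta_k^4$. We have

$$\alpha\ln(1+\alpha/q)\lesssim\delta_k\ln(1+\delta_k/p_k).$$

If $p_k=q$, this follows from $\alpha\le\delta_k$. Otherwise, use $\alpha/q\le\alpha^{-3}$ and the fact that $x\ln(1+x^{-3})$ is comparable on $(0,1]$ to the increasing function $x\ln(e/x)$. By (9), the resulting lists satisfy

$$|L_k(x)|\le\delta_k^{-5},\qquad\mathrm P(Y=h(X)\notin L_k(X))\lesssim\delta_k.\tag{10}$$

*Step 2: candidate labelings.* Index the other two blocks by $1,\dots,2n$. Let $V$ be the set of patterns of $\mathcal H$ on their features, and write $h_i=h(X_i)$.

If $\delta_k\le q/2$, let $U_k$ be the cover of $V$ from Lemma 4 with accuracy $\delta_k/q$. Otherwise, let $U_k$ contain only the all-ones vector. In both cases, the member $u^k\in U_k$ closest to $(h_i)$ satisfies

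$$q\,\mathbb E\#\{i:u^k_i\ne h_i\}\le4n\delta_k.\tag{11}$$

For each $u\in U_k$, form $V_{k,u}$ from $V$ by replacing every entry $v_i\notin L_k(X_i)\cup\{u_i\}$ with $*$. At most $2^{5k}+1$ labels remain at each coordinate. By (3), Lemma 4 applies to $V_{k,u}$ with $s\asymp dk$. Take a cover of accuracy $\delta_k$ for each $u$, and let $F_k$ be the union of these covers. Then

$$\ln|F_k|\lesssim b_k:=dk^3+D\ln^2(q/\delta_k)\,\mathbf 1(\delta_k\le q/2).\tag{12}$$

Let $F_0$ contain only the all-ones vector. The sets $U_k$ and $F_k$ use no labels or privatized vectors from these two blocks. Define

$$a_k=\min_{f\in F_k}\#\{i\le n:Z_i(h_i)=1,\ f_i\ne h_i\}.$$

We claim that $\mathbb Ea_k\lesssim n\delta_k$. This is trivial for $k=0$. For $k\ge1$, take the best approximation $f$ to $h$ in the cover of $V_{k,u^k}$. Each index counted for $f$ is of one of three kinds:

- $h_i\in L_k(X_i)\cup\{u^k_i\}$ and $f_i\ne h_i$;
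- $Y_i=h_i\notin L_k(X_i)$;
- $Y_i\ne h_i$, $u^k_i\ne h_i$ and $Z_i(h_i)=1$.

The expected numbers of such indices are $O(n\delta_k)$ by Lemma 4, (10) and (11), respectively.

*Step 3: the classifier.* For $f,f'\in[K]^{2n}$, set

$$S(f)=\sum_{i\le n}Z_i(f_i),\quad S'(f)=\sum_{i>n}Z_i(f_i),\quad\rho(f,f')=\sum_{i\le n}|Z_i(f_i)-Z_i(f'_i)|.$$

Let $\lambda_k=1\wedge\sqrt{b_k/(n\delta_k)}$. Over all $0\le l\le J$ and all chains $f^0\in F_0,\dots,f^l\in F_l$, maximize

$$S(f^l)-\sum_{k=1}^l\lambda_k\,\rho(f^k,f^{k-1}).\tag{13}$$

Let $\Omega$ be the maximum, and let $\hat f$ be the last vector of a maximizing chain.

To classify $x$, draw $\tau$ uniformly from $[n]$, replace $X_{n+\tau}$ by $x$, carry out Step 2 and this maximization, and output $\hat c(x)=\hat f_{n+\tau}$. The procedure never reads $\mathbf Z_i$ for $i>n$. Since a fresh sample has the same law as the sample it replaces, (6) gives

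$$n\theta\,\big(\mathbb ER(\hat c)-R(h)\big)=\mathbb E[S(h)-S'(\hat f)].\tag{14}$$

*Step 4: an upper bound on $\Omega$.* Apply Lemma 5 with $\lambda_k$ to the vectors $(Z_i(f_i)-Z_i(f'_i))_{i\le2n}$, where $f\in F_k$ and $f'\in F_{k-1}$. The required invariance holds because the samples are i.i.d. and Step 2 treats the coordinates symmetrically. Telescope $S-S'$ along the maximizing chain. Since $\mathbb E[S(f^0)-S'(f^0)]=0$ and $b_k$ is increasing,

$$\mathbb E[\Omega-S'(\hat f)]\lesssim\sum_{k=1}^Jb_k/\lambda_k.\tag{15}$$

*Step 5: a lower bound on $\Omega$.* Let $f^k$ attain $a_k$. At most $a_k$ indices $i\le n$ have $Z_i(h_i)=1$ and $Z_i(f^k_i)=0$. Therefore

$$S(f^k)\ge S(h)-a_k,\qquad\rho(f^k,h)\le2a_k+S(f^k)-S(h).$$

Stop this chain at the first $l$ with $S(f^l)\ge S(h)$, or at $l=J$ if there is none. For $k<l$, we then have $\rho(f^k,h)\le2a_k$. By the triangle inequality and $\lambda_k\le1$, the penalty in (13) is at most

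$$(S(f^l)-S(h))_++2\sum_{k=1}^J\lambda_k(a_k+a_{k-1}).$$

It follows that

$$\Omega\ge S(h)-a_J-2\sum_{k=1}^J\lambda_k(a_k+a_{k-1}).\tag{16}$$

*Step 6: summation.* Combining (14)–(16) with $\mathbb Ea_k\lesssim n\delta_k$ gives

$$\mathbb ER(\hat c)-R(h)\lesssim\alpha+\sum_{k=1}^J\Big(\sqrt{\delta_kb_k/n}+b_k/n\Big).$$

By (9), the term $dk^3$ in (12) contributes at most a constant times

$$\alpha\sum_{k\ge1}\sqrt{k^32^{-k}}+\alpha^2J^4\lesssim\alpha.$$

For the other term, (9) gives $D/n\lesssim\alpha^2/q$. Put $r_k=\delta_k/q$. Since $\alpha\le\delta_k$, the contribution is at most a constant times

$$\alpha\sum_{k:\,r_k\le1/2}\Big(\sqrt{r_k}\ln\frac1{r_k}+r_k\ln^2\frac1{r_k}\Big)\lesssim\alpha,$$

because $r_k$ halves at each step. The excess risk is $O(\alpha)$, as required. ∎

Theorem 2 shows that $K$ affects the price of privacy only through $D$. It also shows that interaction, including multi-stage training, improves the minimax excess risk of any class by at most a constant factor. By (4), reducing the privacy term to $a<1$ takes $D/(a\ln(1+\kappa a))$ samples. This is of order $D/(a^2\epsilon^2)$ for $\epsilon\le1$, of order $D/(a^2e^\epsilon)$ for $1\le\epsilon\le\ln(1/a)$, and of order $D/(a\epsilon)$ for $\epsilon\ge1\vee2\ln(1/a)$.

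### 4.3 Practical Implementation

Rule (7) is an instance of vector approximation. Represent $h$ by the model $g_j(x)=q+\theta\mathbf 1(h(x)=j)$. Its binary cross entropy against $\mathbf Z$ is a constant minus a positive multiple of $Z(h(x))$. Minimizing the training loss of [1] over these models is therefore exactly (7). This rule adapts to the margin without tuning.

**Theorem 3.** Use either mechanism (5) or the mechanism of [1], with its own value of $\theta$. Then (8) holds, and for every $t\in(0,1]$,

$$\mathbb ER(\hat h)-R^*\le3\Big(\inf_{h\in\mathcal H}R(h)-R^*\Big)+t\,\mathrm P\big(\eta^*(X)-\eta_s(X)\le t\big)+\frac{CD\ln(e+N/D)}{N\theta^2t},$$

where $C$ is universal.

*Proof.* The proof of (8) used only (6), which holds for both mechanisms.

Fix $h\in\mathcal H$. Apply Lemma 5 to the vectors $(Z_i(h(X_i))-Z_i(h'(X_i)))_i$ with $h'\in\mathcal H$. Take an independent copy of the data as the first half and the training data as the second half. At $h'=\hat h$, the sum over the second half is nonpositive. Thus

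$$\theta\,(\mathbb ER(\hat h)-R(h))\le\lambda\,\mathrm P(\hat h(X)\ne h(X))+\frac{5\ln(1+G(2N))}{\lambda N}.$$

If $\eta^*(x)-\eta_s(x)>t$ and $\hat h(x)\ne h(x)$, one of the two predictions has conditional excess risk greater than $t$. Hence

$$\mathrm P(\hat h(X)\ne h(X))\le\mathrm P(\eta^*(X)-\eta_s(X)\le t)+\frac{\mathbb ER(\hat h)+R(h)-2R^*}{t}.$$

Set $\lambda=\theta t/2$ and rearrange. Finally, $\ln(1+G(2N))\lesssim D\ln(e+N/D)$ by (2) and inequality (19) in Appendix B. ∎

The middle term is the right side of (1), with $2\Delta_\epsilon$ replaced by any $t$. Suppose that $\mathcal H$ contains a Bayes classifier and $\mathrm P(\eta^*-\eta_s\le t)=O(t^\gamma)$. Optimizing $t$ then gives the rate

$$O\Big(\big(D\ln(e+N/D)/(N\theta^2)\big)^{\frac{\gamma+1}{\gamma+2}}\Big),$$

with no smoothness assumption.

## 5 Examples

**A class for which $\ln K$ is necessary.** Partition $\mathcal X$ into $m$ nonempty cells, and let $\mathcal H$ contain all classifiers that are constant on each cell. Then $G(n)=K^{n\wedge m}$, so $d=m$ and $D=\lfloor m\log_2K\rfloor$. The loss class has VC dimension $m$, so $\mathcal E_\infty(N)\asymp1\wedge\sqrt{m/N}$. For $\epsilon\le1$, Theorem 2 gives

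$$\mathcal E_\epsilon(N)\asymp1\wedge\sqrt{\frac{m\ln K}{N\epsilon^2}}.$$

For $N\ge m\ln^2K$, the private and non-private risks have the same order exactly when $\kappa\gtrsim\ln K$. For large $K$, the threshold is $\epsilon=\ln\ln K+O(1)$.

**A class for which $K$ is irrelevant.** On $\mathcal X=[1,K]$, consider the ordinal classifiers $h_t(x)=\lceil x-t\rceil$ with rational $t\in[0,1)$. Each uses all $K$ labels. The prediction at a given point changes at most once as $t$ increases, so $G(n)\le n+1$ and $D=1$. For $\epsilon\le1$, the risk is of order $1\wedge(N\epsilon^2)^{-1/2}$ for every $K$.

This class and the first one with $m=1$ have the same number of labels, Natarajan dimension and non-private rate. Their private rates differ by a factor of order $\sqrt{\ln K}$.

## 6 Conclusion

We have determined the minimax excess risk under local label DP for every hypothesis class, up to universal constants. It is the non-private risk plus an explicit function of the exponential dimension, the sample size and the privacy level. One round of random vectors attains it.

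**Limitations:** The learners are not claimed to be computationally efficient, and for $\epsilon>1$ their outputs may lie outside $\mathcal H$. The constants are not optimized. Theorem 2 concerns worst-case expected risk under pure DP, so interaction may still help on particular distributions. We do not prove a matching lower bound for the margin rate of Theorem 3.

## References

[1] P. Zhao, R. Fan, H. Wu, Q. Li, J. Wu, Z. Liu. Enhancing learning with label differential privacy by vector approximation. arXiv:2405.15150.

[2] P. Zhao, C. Ma, L. Shen, S. Wang, R. Fan. On theoretical limits of learning with label differential privacy. arXiv:2502.14309.

[3] L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, C. Zhang. Convex optimization with local label differential privacy: tight bounds in all privacy regimes. arXiv:2605.10200.

[4] N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. arXiv:2203.01550.

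[5] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. arXiv:1407.2674.

[6] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, C. Zhang. Deep learning with label differential privacy. NeurIPS, 2021.

[7] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.

[8] C. Canonne, A. Gentle. Locally private histograms in all privacy regimes. arXiv:2408.04888.

[9] T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. USENIX Security, 2017.

[10] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659.

[11] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.

[12] A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NeurIPS, 2012.

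[13] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[14] N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336.

[15] L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946.

[16] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.

[17] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. arXiv:1902.00582.

[18] D. Haussler, P. Long. A generalization of Sauer's lemma. J. Combin. Theory Ser. A, 1995.

[19] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.

[20] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[21] R. Smolensky. Well-known bound for the VC-dimension made easy. Computational Complexity, 1997.

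## Appendix A: Lemmas for the Lower Bound

### A.1 Proof of Lemma 1

Choose $x_1,\dots,x_D$ and a set $V$ of exactly $2^D$ patterns of $\mathcal H$ on them. The uniform distribution on these points need not be hard, since a few coordinates may carry all the information. We weight the coordinates by their information instead.

For $v\in V$, let $w_i(v)=-\log_2\mathrm P(v_i\mid v_1,\dots,v_{i-1})$, computed under the uniform distribution on $V$. Then $w_i(v)\ge0$ and $\sum_iw_i(v)=D$. The profile $(\lfloor w_i(v)/32\rfloor)_{i\le D}$ has sum at most $r=\lfloor D/32\rfloor$. The number of profiles is therefore at most

$$\binom{D+r}{r}\le(33e)^{D/32}\le2^{D/4}.$$

Some $V'\subseteq V$ with $|V'|\ge2^{3D/4}$ thus has a common profile $(k_i)$. Let $\mathcal H'$ contain one hypothesis for each member of $V'$. Let $\mu$ be the law of $x_i$ when $i$ is drawn with probability proportional to $k_i+1$. The total weight is at most $33D/32$.

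Fix $c$. Suppose that $v\in V'$ is within $\mu$-distance $1/200$ of $c$, and let $A=\{i:v_i\ne c(x_i)\}$. Then $\sum_{i\in A}(k_i+1)\le33D/6400$. Hence

$$|A|\le D/100,\qquad\sum_{i\in A}w_i(v)\le0.165D.$$

By the binary entropy bound, there are at most $2^{0.081D}$ possible sets $A$.

For a fixed $A$, generate a vector from left to right. Outside $A$, copy $c(x_i)$. Inside $A$, sample from $\mathrm P(\cdot\mid v_1,\dots,v_{i-1})$, and abort if the prefix is impossible. Every $v$ as above with disagreement set $A$ is generated with probability at least $2^{-0.165D}$. There are therefore at most $2^{0.165D}$ of them.

In total, at most $2^{D/4}\le2^{-D/2}|V'|$ members of $V'$ are close to $c$. ∎

### A.2 Proof of Lemma 2

Condition on the features, which have the same law in both experiments. Given the labels, the transcript $\pi$ has a density of the form $\prod_i\phi_i(\pi,y_i)$, with respect to a measure that does not depend on the labels. This product form survives averaging over independent labels.

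Let $Q_i$ be the law of the transcript when $Y_i$ is uniform and the other labels follow $P_h$. The product form gives $d\Pi_h/d\Pi_0=\prod_i d\Pi_h/dQ_i$, so

$$\mathrm{KL}(\Pi_h\|\Pi_0)=\sum_i\mathrm{KL}(\Pi_h\|Q_i).$$

Define $Q_i'$ like $Q_i$, but with $Y_i=h(X_i)$. Then $\Pi_h=(1-a)Q_i+aQ_i'$. By privacy, $u=dQ_i'/dQ_i$ lies in $[e^{-\epsilon},e^\epsilon]$, so the total variation distance between $Q_i$ and $Q_i'$ is at most $1-e^{-\epsilon}$. Bounding KL by its symmetrization gives

$$\begin{aligned}\mathrm{KL}(\Pi_h\|Q_i)&\le a\int\ln(1-a+au)\,d(Q_i'-Q_i)\\&\le a(1-e^{-\epsilon})\ln\frac{1-a+ae^\epsilon}{1-a+ae^{-\epsilon}}\\&\le a(1-e^{-\epsilon})\ln\big(1+4a(e^\epsilon-1)\big)\\&\le a\ln(1+4\kappa a)\le4a\ln(1+\kappa a).\end{aligned}$$

The third line uses $a\le1/2$. The last line uses concavity of the logarithm and $\kappa=(1-e^{-\epsilon})(e^\epsilon-1)$. ∎

## Appendix B: Lemmas for the Upper Bound

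### B.1 Fitting Pure Noise

Fix $x_1,\dots,x_n$, and define

$$\Phi(\mathbf z_1,\dots,\mathbf z_n)=\max_{h\in\mathcal H}\sum_iz_i(h(x_i)).$$

Let $\xi=(\xi_1,\dots,\xi_n)$ consist of vectors in $\{0,1\}^K$ whose entries are independent Bernoulli($p$) variables.

**Lemma 6.** For every $\delta>0$, we have $\mathbb E\Phi(\xi)-np\lesssim n\delta+D/\ln(1+\delta/p)$.

*Proof.* Call $T\subseteq[n]$ *matched* if some $h$ has $\xi_i(h(x_i))=1$ for all $i\in T$. By (2),

$$\mathrm P(T\text{ is matched})\le2^D(2p)^{|T|}.\tag{17}$$

There is a matched set of size $\Phi(\xi)$, and all its subsets are matched. Thus, for $\lambda>0$,

$$\mathbb E(1+\lambda)^{\Phi(\xi)}\le\sum_T\lambda^{|T|}\,\mathrm P(T\text{ is matched})\le2^D(1+2\lambda p)^n.$$

Jensen's inequality with $\lambda=\delta/p$ gives

$$\mathbb E\Phi(\xi)\le\frac{D+2n\delta}{\ln(1+\delta/p)}.$$

This proves the lemma for $\delta\ge p$, and it shows that $\mathbb E\Phi(\xi)\lesssim D+np$. For $\delta<p$, the claimed bound is at least $D\vee\sqrt{npD}$. It remains to prove $\mathbb E\Phi(\xi)-np\lesssim\sqrt{npD}$ when $np\ge D$.

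Let $B=\{(\xi_i(h(x_i)))_{i\le n}:h\in\mathcal H\}$. Let $M(r)$ be the largest size of a subset of $B$ with pairwise Hamming distances at least $r$. We first show that

$$\mathbb E\ln M(r)\lesssim D\ln(enp/r)\qquad(0<r\le np).\tag{18}$$

Fix $u\ge D$. Keep each coordinate independently with probability $1\wedge(u/r)$, and let $W$ be the number of distinct projections of $B$. Two vectors at distance at least $r$ have the same projection with probability at most $e^{-u}$. The number of projections of a packing is the sum, over its members, of the reciprocal of the number of members with the same projection. By Jensen's inequality,

$$\mathbb E[W\mid\xi]\ge\frac{M(r)}{1+M(r)e^{-u}},$$

which is at least $e^u/2$ when $M(r)\ge e^u$.

By Pajor's lemma, a set of binary vectors shatters at least as many coordinate sets as it has members [20, Chapter 8]. Every set shattered by $B$ is matched and has size at most $D$. Hence (17) gives

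$$\mathbb EW\le2^D\sum_{t\le D}\frac{(2npu/r)^t}{t!}\le\Big(\frac{4enpu}{rD}\Big)^D\le e^{u/2}\Big(\frac{4enp}r\Big)^D.$$

Therefore $\mathrm P(\ln M(r)\ge u)\le2e^{-u/2}(4enp/r)^D$. Integrating this tail proves (18).

The Euclidean diameter of $B$ is at most $\sqrt{2\Phi(\xi)}$. Apply symmetrization, and then Dudley's entropy integral conditionally on $\xi$ [20, Chapter 8]. Splitting the integral at $\sqrt{np}$ gives

$$\mathbb E\Phi(\xi)-np\lesssim\int_0^{\sqrt{np}}\sqrt{\mathbb E\ln M(t^2)}\,dt+\mathbb E\sqrt{\Phi(\xi)\ln M(np)}.$$

The first term is $O(\sqrt{npD})$ by (18). So is the second, by the Cauchy–Schwarz inequality, (18) and $\mathbb E\Phi(\xi)\lesssim np$. ∎

### B.2 Proof of Lemma 3

First change zeros to ones independently, so that entries other than the true label are Bernoulli($p$). The true entry is then Bernoulli($p_1$) with $p_1\ge1/2$. In particular, $p_1-p\ge1/6$.

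Condition on the features, and define $\Phi$ and $\xi$ as in Appendix B.1. We construct lists $L_t$ and vectors $\tilde{\mathbf Z}_t$ for $t=1,\dots,n$. At step $t$, put

$$\Phi_t(\mathbf z)=\mathbb E_\xi\,\Phi(\tilde{\mathbf Z}_1,\dots,\tilde{\mathbf Z}_{t-1},\mathbf z,\xi_{t+1},\dots,\xi_n),$$

$$I_t(j)=\mathbb E_{\xi_t}\big[\Phi_t(\xi_t^{j\to1})-\Phi_t(\xi_t^{j\to0})\big]\ge0,$$

where the superscript sets entry $j$ to the indicated value. Let $L_t=\{j:I_t(j)>\delta\}$. Obtain $\tilde{\mathbf Z}_t$ from $\mathbf Z_t$ by redrawing the entries in $L_t$ as independent Bernoulli($p$) variables.

*Size of the list.* Fix all arguments of $\Phi$ and a maximizer $h$. Setting entry $j$ of the $t$-th vector to zero can lower $\Phi$ only if $j=h(X_t)$, and then by at most one. Consequently,

$$p\sum_jI_t(j)=\mathbb E_{\xi_t}\sum_j\big[\Phi_t(\xi_t)-\Phi_t(\xi_t^{j\to0})\big]\le1.$$

Thus $|L_t|\le1/(p\delta)$.

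*Missed labels.* Condition also on the earlier steps and on $Y_t$. If $Y_t\in L_t$, then $\tilde{\mathbf Z}_t$ has the law of $\xi_t$. Otherwise, the two laws differ only in entry $Y_t$, which raises the mean of $\Phi_t$ by $(p_1-p)I_t(Y_t)\le\delta$. Telescoping over $t$ gives

$$\mathbb E\Phi(\tilde{\mathbf Z}_1,\dots,\tilde{\mathbf Z}_n)\le\mathbb E\Phi(\xi)+n\delta.$$

For any fixed $h$, the left side is at least

$$\sum_t\mathbb E\tilde Z_t(h(X_t))=np+(p_1-p)\sum_t\mathrm P(Y_t=h(X_t)\notin L_t).$$

Apply Lemma 6 and average over the features. For $\tau$ uniform on $[n]$, we obtain

$$\mathrm P(Y_\tau=h(X_\tau)\notin L_\tau)\lesssim\delta+\frac D{n\ln(1+\delta/p)}.$$

*A fresh point.* Fix $\tau$ and all auxiliary coins. Define $L(x)$ as the list $L_\tau$ obtained by rerunning the whole construction with $X_\tau$ replaced by $x$. This list does not use the $\tau$-th sample. For a fresh $(X,Y)$, the triple $(X,Y,L(X))$ therefore has the law of $(X_\tau,Y_\tau,L_\tau)$. ∎

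### B.3 Proof of Lemma 4

*Weak predictors.* A *key* consists of a position $\tau\in[s]$, a tuple $(i_1,\dots,i_s)\in[m]^s$, and an integer $1\le w\le2^{s/8}$. The integer selects the $w$-th pattern without a $*$ on this tuple, in lexicographic order.

The key defines a vector $g\in[K]^m$. To compute $g_i$, replace $i_\tau$ by $i$. Among the patterns without a $*$ on the new tuple, keep those that agree with the selected pattern in the first $\tau-1$ positions. Let $g_i$ be their most frequent $\tau$-th entry. Break ties by the smallest label, and output $1$ whenever the rule is undefined.

Fix $v\in V$, let $I=\{i:v_i\ne*\}$, and let $\nu$ be a distribution on $I$. Draw $\tau$ uniformly, draw the tuple from $\nu^s$, and select the pattern of $v$. Along any tuple in $I^s$, each mistake of the plurality rule at least halves the number of consistent patterns. There are thus at most $s/8$ mistakes, and $\mathbb E\,\nu(g\ne v)\le1/8$.

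*Boosting.* Call $f$ *good* if it disagrees with $v$ at no more than $\delta m/2$ indices of $I$. We may assume $|I|>\delta m/2$, since otherwise every $f$ is good.

Choose $T\asymp\ln(1/\delta)$ with $0.8^T\le\delta/4$. Draw $T$ keys successively as above. In each round, take $\nu(i)$ proportional to $2^{e_i}$, where $e_i$ counts the earlier errors at $i$. The expected total weight grows by a factor of at most $9/8$ per round. An index at which the plurality of the $T$ vectors is wrong has final weight at least $2^{T/2}$. The expected number of such indices is at most

$$m\big(9/(8\sqrt2)\big)^T\le\delta m/4.$$

Hence the plurality is good with probability at least $1/2$.

*Removing the dependence on $v$.* In every round, $\nu(i)\le2^{T+1}/(\delta m)$. Any sequence of keys is therefore at most $Q=(2^{T+2}/\delta)^{sT}$ times as likely in this process as under uniform sampling. The plurality obtained from $T$ uniform keys is thus good with probability at least $1/(2Q)$.

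Let $F$ consist of $\lceil2Q\ln(2/\delta)\rceil$ independent such pluralities. It contains a good vector except with probability $\delta/2$, which proves the error bound. Moreover, $\ln|F|\lesssim s\ln^2(1/\delta)$, and the construction treats all coordinates alike.

*The value $s=100D$.* We adapt the linear algebra proof of Sauer's lemma [21] to show that

$$G(s)\le\binom sDG(D)\le(4es/D)^D\qquad(s\ge D).\tag{19}$$

Let $V$ be the set of patterns of $\mathcal H$ on $s$ points. The real functions on $V$ are spanned by the products $\prod_{i\in A}\chi_i$, where $\chi_i(v)=\mathbf 1(v_i=y_i)$ for some labels $y_i$.

If $|A|>D$, then $G(|A|)<2^{|A|}$, so $(\chi_i)_{i\in A}$ misses some binary vector $b$. Thus

$$\prod_{i:\,b_i=1}\chi_i\prod_{i:\,b_i=0}(1-\chi_i)=0\quad\text{on }V.$$

Expanding this identity expresses $\prod_{i\in A}\chi_i$ through shorter products. Hence the functions that depend on at most $D$ coordinates span the whole space, which has dimension $|V|$. This proves the first inequality in (19), and (2) gives the second. Finally, $G(100D)\le(400e)^D\le2^{100D/8}$. ∎

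### B.4 Proof of Lemma 5

For $x,y\in\{-1,0,1\}$, let $A=x-y-\lambda|x|$ and $A'=y-x-\lambda|y|$. Checking the cases gives

$$|A|,|A'|\le3,\qquad A+A'=-\lambda(|x|+|y|),\qquad A^2+A'^2\le5(|x|+|y|).$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $\frac12(e^{\lambda A/5}+e^{\lambda A'/5})\le1$.

Now swap each pair of coordinates independently with probability $1/2$. This preserves the law of $\mathcal G$. For each fixed $g$, the sum $\Sigma_g$ in the lemma, evaluated after the swaps, satisfies $\mathbb Ee^{\lambda\Sigma_g/5}\le1$. Hence

$$\mathbb E\exp\Big(\frac\lambda5\max_{g\in\mathcal G}(\Sigma_g)_+\Big)\le1+M,$$

and Jensen's inequality completes the proof. ∎
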